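# Optimal Revision of Unate DNF Formulas with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A revision algorithm receives a formula that is $e$ edits away from an unknown target, and must find the target with equivalence and membership queries. Goldsmith, Sloan, and Turán revised monotone $m$-term DNF on $n$ variables with $O(m^3e\log n)$ queries, and unate two-term DNF with $O(e^2\log n)$ queries provided that no literal changes sign. We give a deterministic polynomial-time algorithm that revises every unate $m$-term DNF with $O(m^2+me+e\log n)$ queries. Sign changes are allowed, and the hypotheses have at most $m$ terms. We show that $\Omega(m^2+me+e\log(n/e))$ queries are necessary, even for monotone formulas. If hypotheses may have $m+e$ terms, then $O(e^2+e^2\log m/\log(e+1)+e\log n)$ queries suffice, so the dependence on $m$ becomes logarithmic. This bound is also optimal for a wide range of parameters.

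**Keywords:** theory revision, query learning, unate formulas, disjunctive normal form, lower bounds

## 1. Introduction

A gardener leaves you in charge of a greenhouse, with the rule

*Water* := (*DrySoil* AND *Sunny*) OR (*Seedling* AND *Warm*) OR (*Potted* AND *Windy*).

After some scorched leaves and a few telephone calls, you conclude that the first term should have been *DrySoil* AND (NOT *Sunny*). Two edits repair the rule: one literal is deleted and one is added. One would like the number of mistakes and calls to be governed by the number of edits, even when the rule has many terms and there are many attributes that might matter.

This is the problem of *theory revision with queries*. The mistakes are counterexamples to equivalence queries, and the calls are membership queries. The example is small, but it is outside the scope of the DNF revision algorithms of Goldsmith, Sloan, and Turán (2002). The target is not monotone, it has more than two terms, and a literal has changed sign. In this paper we revise arbitrary unate DNF formulas, and we prove matching lower bounds on the number of queries.

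### 1.1. Related work

Mooney (1995) proposed measuring a revision task by the syntactic distance between the initial and the correct theory. Goldsmith, Sloan, and Turán (2002) studied this measure in the query model of Angluin (1988). For revisions with both additions and deletions they obtained $O(m^3e\log n)$ queries for monotone $m$-term DNF (their Theorem 11) and $O(e^2\log n)$ queries for unate two-term DNF without sign changes (their Theorem 24). They also exhibited a monotone $m$-term DNF that needs $m-1$ queries when $e=1$ and hypotheses are obtained by deletions only (their Theorem 25). They asked for a unate algorithm for several terms and for the removal of the sign restriction, and they noted the lack of lower bounds for the classes they could revise.

Later work treats Horn, read-once and parity formulas (Goldsmith et al., 2004; Goldsmith & Sloan, 2005), as well as threshold functions and projective DNF (see Szörényi, 2007). We know of no published improvement of the two upper bounds above.

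There are two general methods that apply to unate formulas. One treats the target as monotone until a violation is found (Angluin, Hellerstein, & Karpinski, 1993; Bshouty et al., 1994). As a black-box conversion it costs a factor of $n$. The other combines halving with certificates (Hegedűs, 1995; Hellerstein et al., 1996), and suitable certificates were given by Arias et al. (2006). Its cost is the certificate size times the logarithm of the number of possible targets, and it gives no polynomial bound on the running time.

We use several known ideas. Intersecting a counterexample with stored examples comes from Angluin, Frazier, and Pitt (1992) and from Goldsmith, Sloan, and Turán (2002). Finding a variable by binary search is standard in attribute-efficient learning (Blum, Hellerstein, & Littlestone, 1995), and so is weighted bisection in searching (Mehlhorn, 1975). Our weights are those of Littlestone and Warmuth (1994), with the initial terms as experts. Following the correctly oriented part of each term is in the spirit of Bshouty's (1995) monotone theory. The lower bounds use positive instances whose pairwise intersections are negative, as in Arias et al. (2006). Two of them embed the task of learning a partition from same-class questions (see, e.g., Liu & Mukherjee, 2022).

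### 1.2. Overview of this paper

In Section 3 we give one algorithm and use it in two ways. The resulting query bounds are as follows.

| Formulas | Terms in a hypothesis | Previous bound | This paper |
|---|---|---|---|
| monotone, $m$ terms | $m$ | $O(m^3e\log n)$ | $O(m^2+me+e\log n)$ |
| unate, 2 terms | $2$ | $O(e^2\log n)$, no sign changes | $O(e\log n)$ |
| unate, $m$ terms | $m$ | open | $O(m^2+me+e\log n)$ |
| unate, $m$ terms | $m+e$ | none | $O\big(e^2+\frac{e^2\log m}{\log(e+1)}+e\log n\big)$ |

The first three rows are Theorem 9. The last row is Theorem 10, in which the target may also contain new terms. Goldsmith, Sloan, and Turán call a revision algorithm *efficient* if its query bound is polynomial in $e$ and polylogarithmic in $n$ and the formula size. By Theorem 10, all unate DNF formulas can be revised efficiently once starting a new term is a legal edit.

Section 4 contains the lower bounds. For $m\ge3$, $5\le e\le n^{1-\varepsilon}$ and $n\ge m+e$, where $\varepsilon>0$ is fixed, Theorem 9 is optimal up to a constant factor. Theorem 10 is optimal for $m=e^d$ with any integer $d\ge2$, when $18\le e\le n^{1-\varepsilon}$ and $n>de$. Section 5 lists open problems.

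## 2. Notation

There are $n\ge2$ variables, and an *instance* is a vector in $\{0,1\}^n$. A term is a set of literals and a DNF is a set of terms. A DNF is *monotone* if it has no negated literal, and *unate* if no variable appears in it with both signs. We write $\triangle$ for symmetric difference. Logarithms are to base 2.

### 2.1. Revision: Distance, operators

In the *general model*, an edit deletes a literal from a term, deletes a term, or adds a literal to a term. This is the model of Goldsmith, Sloan, and Turán without their restriction on signs. In the *extended model*, an edit may also start a new term consisting of one literal.

The initial formula is a unate DNF $\varphi=t_1\vee\dots\vee t_m$, with $m\ge1$. The *revision distance* $e$ is the least number of edits that turn $\varphi$ into a unate DNF for the target. We fix such a DNF $\psi$ and call its terms the *target terms*.

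After complementing some variables, we may assume that $\varphi$ is monotone. Let $t_0$ be the empty term, and put
$$\delta(T)=\min_{0\le i\le m}|T\triangle t_i|.$$
Each edit affects only one term, so in both models
$$\sum_{T\in\psi}\delta(T)\le e,\qquad |\psi\setminus\varphi|\le e,\qquad|\varphi\setminus\psi|\le e.\tag{1}$$
A term $T$ has at most $\delta(T)$ negated literals. Hence $\psi$ has at most $e$ occurrences of negated literals.

### 2.2. Learning model

A membership query $\mathrm{MQ}(x)$ returns $\psi(x)$. An equivalence query $\mathrm{EQ}(h)$ returns "Yes" if $h$ is equivalent to $\psi$, and otherwise an arbitrary instance on which they differ. Algorithms are deterministic and finish when they receive "Yes". Our algorithms are not told $e$. An initial query $\mathrm{EQ}(\varphi)$ handles $e=0$, so we assume $e\ge1$.

A hypothesis is *proper* if it is a unate DNF obtainable from $\varphi$ by some number of edits. In the general model this means that it has at most $m$ terms. In the extended model every unate DNF is proper.

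### 2.3. Orientations

The algorithm keeps a set $Z$ of variables known to occur negated in $\psi$. A variable is *on* in $x$ if it is outside $Z$ and has value 1, or is in $Z$ and has value 0. Otherwise it is *off*. Let $\mathrm{on}(x)$ be the set of variables that are on.

We write $x\le y$ if $\mathrm{on}(x)\subseteq\mathrm{on}(y)$. The instance $x\wedge y$ has on-set $\mathrm{on}(x)\cap\mathrm{on}(y)$. The instances $x-v$ and $x-S$ are obtained by turning off the variable $v$, or all variables in the set $S$.

A variable is *hidden* if it occurs negated in $\psi$ but is not in $Z$. For a target term $T$, let $T^+$ be the set of its variables that are not hidden. If $x$ satisfies $T$, then $T^+\subseteq\mathrm{on}(x)$. All these notions refer to the current $Z$.

**Proposition 1.**

1. *If $x$ and $y$ satisfy a term, then so does $x\wedge y$.*
2. *If $v$ is not hidden, then $x$ satisfies every target term that $x-v$ satisfies.*
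3. *If $\psi(x)=1$ and $\psi(x-v)=0$, then $v$ is on in $x$ and is not hidden, and every target term satisfied by $x$ contains the literal of $v$ that is true in $x$.*

**Proof:** The instance $x\wedge y$ agrees with $x$ and $y$ wherever they agree, which gives part 1. If $v$ is not hidden, unateness implies that only the literal that is true when $v$ is on can occur in $\psi$. This gives part 2. In part 3, turning off $v$ falsifies every target term satisfied by $x$, so each of them contains the stated literal. By unateness, $v$ is not hidden. □

An *inversion* is a pair $(u,w)$ with $u\le w$, $\psi(u)=1$ and $\psi(w)=0$.

**Proposition 2.** *There is a procedure* LOCATE$(u,w)$ *that, given an inversion, uses at most $\lceil\log n\rceil$ membership queries and returns a hidden variable $z\in\mathrm{on}(w)$. Moreover, some target term $T$ containing $\bar z$ has $T^+\subseteq\mathrm{on}(w)$.*

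**Proof:** Binary search on a maximal chain from $u$ to $w$ finds $y\le w$ and $z\in\mathrm{on}(y)$ with $\psi(y)=0$ and $\psi(y-z)=1$. By Proposition 1(2), $z$ is hidden. Take for $T$ any target term satisfied by $y-z$. □

## 3. Revising unate DNF

### 3.1. Description of algorithm

Algorithm REVISEUNATE has two parameters besides $\varphi$. The first is a set $R\subseteq\varphi$ of initial terms that stay in the hypothesis until they are refuted. The second is a power of four $\sigma\ge16$. We write
$$M=m+1,\qquad \lambda=\lceil\log M/\log\sigma\rceil,$$
and we let $s$ be the number of target terms outside the initial $R$. The parameter $\sigma$ is intended as an upper bound on $s$.

The algorithm maintains a collection of *drafts*. A draft holds a positive instance, which it shrinks toward a target term. The initial terms vote on which variables of this instance are needed. When the vote is wrong, the terms responsible lose weight. The initial term closest to the target term loses little weight, and this limits the work.

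Hidden variables complicate the argument. Turning one off can move the instance, unnoticed, from one target term to another. Variables found to be necessary may then cease to be so, and the weights lose their meaning. Checking all earlier findings after every move would cost too much, and so would restarting whenever a hidden variable is found. We therefore check a draft only when enough work has been done to pay for the check. A failed check exposes a hidden variable, and only the work since the last check is lost.

#### 3.1.1. Drafts.

A draft has a *current state* $(p,A,D)$ and a *saved state* $(c,A_0,D_0)$. Here $p$ and $c$ are positive instances, called its current and saved *points*. The set $A$ holds variables found to be necessary, and $D$ holds variables that were discarded. For each $v\in A$ the draft stores a negative instance $w_v$, the *witness* for $v$. The points of another draft are written $p'$ and $c'$.

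To *save* a draft is to copy its current state to its saved state. To *reset* it is to copy in the other direction. Whenever a draft is created, saved or reset, its witnesses become $w_v=c-v$.

The hypothesis $h$ consists of $R$ and, for each draft, the term satisfied exactly by the instances $x\ge p$. This term contains $v$ for $v\in\mathrm{on}(p)\setminus Z$, and $\bar v$ for $v\in\mathrm{on}(p)\cap Z$.

The variables in $\mathrm{on}(p)\setminus A$ are *free*. To *drop* a free variable is to turn it off in $p$ and put it in $D$. For $0\le i\le m$ and $q>1$, define
$$d_i=|D\cap t_i|+|(A\setminus Z)\setminus t_i|,\qquad W_q=\sum_{i=0}^m q^{-d_i}.$$
A draft is in *phase 1* if $|A\setminus Z|<\sigma\lambda$, and in *phase 2* otherwise. Its *base* is $q=\sqrt\sigma$ in phase 1 and $q=4$ in phase 2. With this base, a free variable $v$ is *doubtful* if
$$\sum_{i:\,v\notin t_i}q^{-d_i}\ \ge\ W_q/q.$$
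A draft is *settled* if it has no doubtful variable.

#### 3.1.2. Steps and their prices.

There are two kinds of *steps*. A *reduction step* drops the variables of $\mathrm{on}(p)$ that are off in a positive counterexample. Its *price* is $\sigma$.

A *search step* is applied to an unsettled draft. Without making queries, we list variables $v_1,\dots,v_r$, where $v_j$ is any variable that would be doubtful if $v_1,\dots,v_{j-1}$ were dropped. The list ends when there is no such variable. Put $p_j=p-\{v_1,\dots,v_j\}$. Using the method of Lemma 3 below, we find $k\in\{1,\dots,r+1\}$ such that
$$\psi(p_{k-1})=1,\quad\text{and either } k=r+1\text{ or }\psi(p_k)=0.\tag{2}$$
We drop $v_1,\dots,v_{k-1}$. If $k\le r$, we also add $v_k$ to $A$, with witness $p_k$. The price of a search step is the number of queries it makes.

A step is *pending* until its draft is next saved or reset. It then becomes *saved* or *undone*, respectively. A draft is *due* if the total price of its pending steps is at least $\sigma+|A_0|$.

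#### 3.1.3. Main algorithm and subroutines.

In the code, unprimed symbols belong to the draft being processed.

**Algorithm 1** REVISEUNATE$(\varphi,R,\sigma)$

```
 1: Z = ∅; start with no drafts
 2: loop
 3:   while some draft g is unsettled do SETTLE(g)
 4:   x = EQ(h); if the answer is "Yes" then return h
 5:   if x satisfies a term of R then remove that term from R
 6:   else if p ≤ x for some draft then REVERSE(LOCATE(p, x))
 7:   else if MQ(x ∧ c) = 0 for every draft then CREATE(x)
 8:   else
 9:     let g be a draft with MQ(x ∧ c) = 1
10:     if MQ(x ∧ p) = 1 then
11:       if some v ∈ A is off in x then FAIL(g, x ∧ p, w_v)
12:       else drop on(p) \ on(x) {reduction step}; SETTLE(g)
13:     else
14:       y = x ∧ c
15:       if MQ(y ∧ c') = 1 for another draft then FAIL(g, y ∧ c', c ∧ c')
16:       else if AUDIT(g) succeeds then CREATE(y)
```

**Algorithm 2** The subroutines

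```
SETTLE(g):
  loop
    if g is due then AUDIT(g)
    else if g is unsettled then make a search step on g
    else if MQ(p ∧ p') = 1 for another draft then FAIL(g, p ∧ p', c ∧ c')
    else return

AUDIT(g):
  if MQ(p − v) = 1 for some v ∈ A then FAIL(g, p − v, w_v)
  else if MQ(p ∧ c') = 1 for another draft then FAIL(g, p ∧ c', c ∧ c')
  else save g        {the audit succeeds only in this case}

FAIL(g, u, w):
  reset g; REVERSE(LOCATE(u, w))

REVERSE(z):
  add z to Z         {from here on, z is off when it has value 1}
  remove from R all terms containing z
  for every draft do
    if MQ(c − z) = 0 then add z to A_0 and to A, with witness c − z
    else
      turn z off in c and in all witnesses of the draft
      if MQ(p − z) = 1 then p = p − z else reset the draft

CREATE(y):
  for each z ∈ Z do: if MQ(y − z) = 1 then y = y − z
  add a draft whose two states are both (y, Z ∩ on(y), ∅)
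```

### 3.2. An example run

Take the hard formula of Goldsmith, Sloan, and Turán, whose terms are $t_i=y_i\wedge\bigwedge_{j\ne i}x_j$ for $1\le i\le m$, and let $m\ge14$. Suppose that the target replaces $t_1$ by $x_2\cdots x_m\bar z$, where $z$ is a further variable. We run the algorithm with $R=\varphi$ and $\sigma=16$, so the base is 4.

Say the first counterexample has exactly $x_1,\dots,x_m$ equal to 1. It becomes the point $p$ of a draft. Each $x_j$ is missing only from $t_0$ and $t_j$, which hold a fraction $2/(m+1)<1/4$ of the weight. The draft is therefore settled, and $h=\varphi\vee x_1\cdots x_m$.

Say the next counterexample is $p$ with $z$ set to 1. It is negative, and Line 6 calls REVERSE$(z)$, which adds $z$ to $A$. Now $h=\varphi\vee x_1\cdots x_m\bar z$.

If the third counterexample is positive, it has $x_1=0$, and a reduction step drops $x_1$. Then $W_4=(m+7)/4$, and the terms missing any one remaining $x_j$ have weight $5/4<W_4/4$. The draft is still settled. The fourth counterexample removes $t_1$ from $R$, and the hypothesis is correct. None of $x_2,\dots,x_m$ was ever tested.

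### 3.3. Correctness and query complexity

We first bound the price of a search step (Lemma 3) and establish the invariants (Lemmas 4 and 5). We then count the resets (Lemma 6), bound the saved work (Lemma 7), and add up all queries (Lemma 8). Only Lemma 8 assumes $\sigma\ge s$.

**Lemma 3.** *An index $k$ satisfying (2) can be found with at least one and at most $6+2\log n$ queries. If no free variable lies in $D\cup Z$, the number of queries is also at most $6+2\log(W_n/W_n')$, where $W_n$ and $W'_n$ are the values before and after the search step.*

**Proof:** Put $i\in\{0,\dots,m\}$ in class $j$ if $v_j$ is the first variable of the list that belongs to $t_i$, and in class $r+1$ if there is none. Let $\pi_j$ be the fraction of $W_n$ contributed by class $j$. Give the index $j$ the mass $\omega_j=\pi_j+1/n$. The total mass is at most 3.

We maintain an interval $[a,b]$, initially $[1,r+1]$, such that $\psi(p_{a-1})=1$ and either $b=r+1$ or $\psi(p_b)=0$. In each round, choose $j\in[a,b]$ so that $[a,j-1]$ and $[j+1,b]$ each have at most half the mass of $[a,b]$. If $\mathrm{MQ}(p_{j-1})=0$, continue with $[a,j-1]$. Otherwise, if $j\le r$ and $\mathrm{MQ}(p_j)=1$, continue with $[j+1,b]$. Otherwise return $k=j$. The interval stays nonempty and keeps its property, whether or not $\psi$ is monotone on the chain.

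Every interval contains the returned index $k$. So there are at most $1+\log(3/\omega_k)$ rounds, and at most $6+2\log(1/\omega_k)$ queries. The first bound follows from $\omega_k\ge1/n$.

If $i$ is not in class $k$, then $t_i$ contains a dropped variable or lacks the variable added to $A$. Under the stated condition, $d_i$ increases. Hence $W_n'\le(\pi_k+1/n)W_n=\omega_kW_n$, which gives the second bound. □

In the next lemma we regard a step, a save, a reset, and a call of CREATE or REVERSE each as a single operation.

**Lemma 4.** *Every pair passed to* LOCATE *is an inversion, and every call* FAIL$(g,u,w)$ *has $w\le c$. Between operations the following statements hold for all drafts.*

* (a) *Every variable of $Z$ occurs negated in $\psi$ and occurs in no term of $R$. No target term has been removed from $R$.*
* (b) *We have $\psi(p)=\psi(c)=1$, $p\le c$, and $Z\cap\mathrm{on}(c)\subseteq A_0\subseteq A\subseteq\mathrm{on}(p)$. No variable of $A$ is hidden. The variables of $D\setminus Z$ are off in $p$, and those of $D_0\setminus Z$ are off in $c$.*
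* (c) *For $v\in A_0$, $\psi(c-v)=0$. For $v\in A$, $\psi(w_v)=0$ and $p-v\le w_v\le c$.*
* (d) *For distinct drafts, $\psi(c\wedge c')=0$.*

*In particular, $h$ is unate and no free variable lies in $D\cup Z$.*

**Proof:** We use induction on the operations. If the test in Line 5 or 6 succeeds, then $h(x)=1$ and so $\psi(x)=0$. Thus Line 5 removes no target term, and Line 6 passes an inversion. In every call of FAIL, the instance $u$ has just been found positive, and $w$ is a witness or has the form $c\wedge c'$. By (b), (c) and (d), $\psi(w)=0$ and $u\le w\le c$.

*Steps.* A step turns off only free variables, and its new point has been found positive. The old witnesses still satisfy (c), because $p$ decreases. If $v_k$ joins $A$, its witness $p_k$ satisfies (c), and $v_k$ is not hidden by Proposition 1(3).

*Saves and resets.* A save occurs only after AUDIT has tested (c) and (d) for the new saved point. Statement (b) is inherited because $p\le c$. After a reset, the statements about the current state follow from those about the saved state.

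*CREATE.* The argument is positive, and its meet with every saved point is negative. In Line 7 this has been tested directly. In Line 16 it has been tested for the drafts other than $g$. The new saved point of $g$ is $p$, and $y\wedge p=x\wedge p$ was found negative in Line 10.

CREATE keeps its instance positive and turns off only variables of $Z$. By Proposition 1(2), the meets stay negative. For the same reason, $y-z$ stays negative for each $z\in Z$ that is left on. This gives (b), (c) and (d).

*REVERSE$(z)$.* Before the call $z$ is hidden, so it belongs to no set $A$. Since $\psi$ is unate, a term of $R$ containing $z$ is not a target term. This gives (a). Once $z$ has joined $Z$, it is not hidden. Consider one draft.

Suppose that $\psi(c-z)=0$. Then $z$ has value 0 in $c$. Before the call it was off in $c$, and hence in $p$ and in every witness. It is now on in all of them, and (b) and (c) hold with $z$ added to $A_0$ and $A$.

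Suppose that $\psi(c-z)=1$. Turning off $z$ keeps $c$ positive. By Proposition 1(2), it keeps the witnesses and the instances $c-v$, $v\in A_0$, negative. Then either $z$ is turned off in $p$, which stays positive, or the draft is reset. All instances of the draft now agree on $z$, so (b) and (c) hold.

Finally, compare the meet of two saved points after the call with their meet before it. The two meets agree outside $z$. If $z$ is on in the new meet, then it had value 0 in both saved points, and the two meets are the same vector. Otherwise the new meet is the old vector with $z$ turned off, which is negative by Proposition 1(2). This gives (d). □

**Lemma 5.** *Whenever* REVERSE *is called, no target term is satisfied by the current points of two distinct drafts that both have $p\ne c$.*

**Proof:** Creating, saving or resetting a draft leaves it with $p=c$, so these operations preserve the property. REVERSE preserves the equality $p=c$. Apart from resets, it changes a current point only by turning off a variable that is no longer hidden. By Proposition 1(2), it too preserves the property.

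So only a step on a draft $g$ can violate the property, and only for pairs containing $g$. Such a step occurs inside SETTLE$(g)$ or immediately before it. No other draft makes a step until SETTLE$(g)$ returns. Every call of REVERSE in that period follows a reset of $g$, which restores the property. When SETTLE$(g)$ returns, all instances $p\wedge p'$ have been found negative, and the property holds by Proposition 1(1). □

**Lemma 6.** *At most $s$ drafts are created, and* REVERSE *is called at most $e$ times. Each draft is reset at most $s$ times, and there are at most $2e$ resets in total.*

**Proof:** Call a target term $T$ *alive* for a draft if $T^+\subseteq\mathrm{on}(c)$. A term that is not alive never becomes alive. Indeed, a save only shrinks $\mathrm{on}(c)$. A call REVERSE$(z)$ changes $\mathrm{on}(c)$ only at $z$, and it changes $T^+$ only by adding $z$, which was in no set $T^+$ before.

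A draft is created from a counterexample $x$ that satisfies no term of $R$, and its saved point has $c\le x$. By Lemma 4(a), a target term $T$ of the initial $R$ is still in $R$ and has no variable in $Z$. It also has $T^+=T$, so it is not alive. Hence only the other $s$ target terms can ever be alive for any draft.

Each saved point satisfies a target term, and this term is alive. By Lemma 4(d) and Proposition 1(1), distinct saved points satisfy no common target term. So there are at most $s$ drafts. Each call of REVERSE adds to $Z$ a new variable that is negated in $\psi$, so there are at most $e$ calls.

We next show that each reset costs its draft an alive term. If the reset is made by FAIL$(g,u,w)$, then $w\le c$, so the term $T\ni\bar z$ of Proposition 2 is alive. After REVERSE$(z)$, the variable $z$ is in $T^+$ and is off in $c$. Thus $T$ is no longer alive.

If the reset is made inside REVERSE$(z)$, then $\psi(p)=1$ and $\psi(p-z)=0$. So $p$ satisfies a target term $T$ containing $\bar z$. This term was alive before the call, because $p\le c$. It is not alive afterwards, because $z$ is off in $c$. Moreover $p\ne c$ before the call, since $\psi(p-z)\neq\psi(c-z)$. In particular, a draft just reset by FAIL is not reset again in the ensuing call of REVERSE. It follows that each draft is reset at most $s$ times.

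FAIL makes at most $e$ resets itself, since it always calls REVERSE. Charge a reset inside REVERSE$(z)$ to the occurrence of $\bar z$ in the term $T$ just found. By Lemma 5, no occurrence is charged twice. There are at most $e$ such occurrences. □

**Lemma 7.** *Suppose that the saved point of a draft satisfies the target term $T$, and let $\delta=\delta(T)$. Then $|A_0|=O(\sigma\lambda+\delta)$, and the total price of the draft's saved steps is*
$$O\big(\sigma\lambda+\delta(\sigma+\log n)\big).$$

**Proof:** By Lemma 4(a,b), no variable of $D_0$ occurs unnegated in $T$. By Lemma 4(c) and Proposition 1(3), every variable of $A_0\setminus Z$ occurs unnegated in $T$, and every variable of $A_0\cap Z$ occurs negated in $T$. Thus $|A_0\cap Z|\le\delta$, and in the saved state $d_i\le|T\triangle t_i|$ for every $i$.

Apart from resets, REVERSE does not change $A\setminus Z$ or $D$, and it can only shrink the set of free variables. The same holds for the saved state. Now list the saved steps in order. Each starts with the pair $(A\setminus Z,D)$ with which the preceding one ended, and with no additional free variables. The list leads from $(\emptyset,\emptyset)$ to $(A_0\setminus Z,D_0)$. Along it, for every $q>1$, the quantity $W_q$ never increases and satisfies
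$$q^{-\delta}\le W_q\le M.\tag{3}$$

Consider the steps that begin in one phase, and let $q\ge4$ be the base of that phase. Let $a$ be the number of these that are search steps with $k\le r$, and let $\rho$ be the number that are reduction steps.

In a search step with $k\le r$, the variable $v_k$ is doubtful when it joins $A$. So the step multiplies $W_q$ by at most
$$1-\frac1q\Big(1-\frac1q\Big)\le1-\frac3{4q}\le2^{-1/q}.$$
A reduction step is made on a settled draft, and it drops at least one free variable $v$ because $p\not\le x$. The terms lacking $v$ have total weight less than $W_q/q$. The weight of every other term is divided by at least $q$. So the step multiplies $W_q$ by at most $2/q\le q^{-1/2}$. From (3) we obtain
$$\frac aq+\frac\rho2\log q\ \le\ \log M+\delta\log q.\tag{4}$$

In phase 1 we have $q=\sqrt\sigma$. Since $\log M\le\lambda\log\sigma$, inequality (4) gives
$$\rho_1\le4\lambda+2\delta,\qquad a_1\le(\lambda+\delta)\sqrt\sigma\log\sigma.$$
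Also $a_1\le\sigma\lambda$, with equality if phase 2 is reached. In that case $\lambda\le(\lambda+\delta)(\log\sigma)/\sqrt\sigma$, and therefore
$$\log M\le\lambda\log\sigma\le(\lambda+\delta)\frac{\log^2\sigma}{\sqrt\sigma}\le5(\lambda+\delta).$$
Then (4) with $q=4$ gives $a_2/4+\rho_2\le7(\lambda+\delta)$. Whether or not phase 2 is reached, we have
$$a_1+a_2=O(\sigma\lambda+\delta),\qquad\rho_1+\rho_2=O(\lambda+\delta).$$
The bound on $|A_0|$ follows from $|A_0\setminus Z|=a_1+a_2$. The reduction steps have total price $O(\sigma\lambda+\sigma\delta)$.

A search step with $k=r+1$ leaves the draft settled. It is therefore last in the list or is followed by a reduction step. Hence there are $O(\sigma\lambda+\delta)$ search steps in all. The second bound of Lemma 3 telescopes, and by (3) with $q=n$ their total price is at most
$$O(\sigma\lambda+\delta)+2\log M+2\delta\log n.$$
Since $\log M\le\sigma\lambda$, the lemma follows. □

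**Lemma 8.** *If $\sigma\ge s$, then* REVISEUNATE *finds the target with $O(N)$ queries, where*
$$N=(s+e)\sigma\lambda+e\log n.$$

**Proof:** We bound the queries made up to an arbitrary moment at which an iteration of the main loop, or of the loop in SETTLE, begins. For each draft $g$, choose a target term satisfied by its saved point at that moment, and let $\delta_g$ be the value of $\delta$ on this term. The chosen terms are distinct, so $\sum_g\delta_g\le e$ by (1).

Let $b_g=\sigma+|A_0|$ at that moment. By Lemma 7, $b_g=O(\sigma\lambda+\delta_g)$. The set $A_0$ never shrinks, so $b_g$ also bounds all earlier values of $\sigma+|A_0|$. Let $r_g$ be the number of resets of $g$. The two bounds on resets in Lemma 6 give
$$\sum_g r_g(b_g+\log n)=O\Big(e(\sigma\lambda+\log n)+s\sum_g\delta_g\Big)=O(N).\tag{5}$$

*Steps.* By Lemma 7, the saved steps have total price $O(N)$. SETTLE returns only when its draft is not due. So no draft is due at Line 4, at most one draft is due at any time, and no step is made on a due draft. A single step has price $O(\sigma+\log n)$. Hence a reset of $g$ undoes steps of total price $O(b_g+\log n)$, and by (5) the undone steps have total price $O(N)$. The steps still pending have total price at most $\sum_gb_g+O(\sigma+\log n)=O(N)$.

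Thus the total price $\Pi$ of all steps is $O(N)$. This accounts for the queries of the search steps. It also shows that there are at most $\Pi/\sigma$ reduction steps.

*Audits.* Each variable of $A\setminus A_0$ was added by a pending search step. So an audit makes at most $\sigma+|A_0|+P$ queries, where $P$ is the pending price. Inside SETTLE this is at most $2P$, because the draft is due. After the audit none of these steps is pending. Hence the audits inside SETTLE make at most $2\Pi$ queries in total.

An audit in Line 16 makes at most $2b_g$ queries, because the draft is not due. Those that fail cause resets and are covered by (5). Each one that succeeds is followed by CREATE, so together they cost $O(s(\sigma\lambda+e))=O(N)$.

*The main loop.* Apart from its subroutine calls, an iteration makes $O(\sigma)$ queries. Every iteration but the last removes a term of $\varphi\setminus\psi$ from $R$, calls REVERSE, creates a draft, or makes a reduction step. So there are at most $2e+s+\Pi/\sigma+1$ iterations, at a total cost of $O(N)$.

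*The remaining queries.* A settled draft can become unsettled only through a reduction step or a reset. Hence SETTLE is called at most $s+2e+\Pi/\sigma$ times. Each pass through its queries $\mathrm{MQ}(p\wedge p')$ costs at most $s$ and ends in a return or a call of FAIL. These queries therefore total $O(N)$. All calls of LOCATE and REVERSE cost at most $e(\lceil\log n\rceil+2s)$, and all calls of CREATE cost at most $se$.

So the number of queries is $O(N)$ at every such moment. No loop can continue indefinitely without making queries. The algorithm therefore stops, and it does so only on the answer "Yes". □

Between consecutive queries the algorithm uses polynomial time. In particular, the weights are sums of $m+1$ powers with exponents between $-2n$ and $0$, and can be computed exactly.

**Theorem 9.** *In the general model, unate $m$-term DNF formulas on $n$ variables can be revised in time polynomial in $m$ and $n$ with*
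$$O(m^2+me+e\log n)$$
*queries, where $e$ is the revision distance. Literals may change sign. Every hypothesis is a unate DNF with at most $m$ terms. If the initial and target formulas are monotone, then so is every hypothesis.*

**Proof:** Run REVISEUNATE with $R=\emptyset$ and with $\sigma$ the least power of four that is at least $\max(16,m+1)$. Then $s\le m\le\sigma=O(m)$ and $\lambda=1$, so Lemma 8 gives the query bound. The time bound follows because $e\le2mn$. The hypotheses are unate by Lemma 4 and have at most $s$ terms by Lemma 6. For a monotone target, $Z$ stays empty by Lemma 4(a). □

Lemma 4(a) also shows that a hypothesis changes the sign of a literal of $\varphi$ only if the target does. So the algorithm remains proper under the sign restriction of Goldsmith, Sloan, and Turán.

**Theorem 10.** *In both the general and the extended model, unate $m$-term DNF formulas on $n$ variables can be revised in time polynomial in $m$, $n$ and $e$ with*
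$$O\Big(e^2+\frac{e^2\log m}{\log(e+1)}+e\log n\Big)$$
*queries, using as hypotheses unate DNF formulas with at most $m+e$ terms.*

**Proof:** Take $R=\varphi$, so that $s\le e$ by (1). For every $\sigma$, Lemmas 4 and 6 show that the hypotheses are unate and have at most $m+e$ terms. By Lemma 8, there is an absolute constant $K$ such that a run with $\sigma\ge e$ succeeds within
$$K\Big(\sigma^2+\frac{\sigma^2\log M}{\log\sigma}+\sigma\log n\Big)$$
queries. Try $\sigma=16,64,256,\dots$, and abandon a run when it has used this budget. Each of the three summands at least doubles from one run to the next. So the total is at most twice the budget for the first value $\sigma\ge e$. That value lies between $\max(16,e)$ and $16e$, which gives the bound. □

## 4. Hard monotone DNF formulas

All initial and target formulas in this section are monotone, and $\wedge$ is the coordinatewise AND. The lower bounds hold even if the algorithm is told the bound $e$ on the distance, has unlimited time, and uses DNF hypotheses that are not unate. When we name an instance, variables that play no role in the construction are set to 0.

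**Observation 11.** *If a DNF $h$ has fewer terms than a set $F$ has instances, then $h$ rejects a member of $F$ or accepts the meet of two distinct members.*

Indeed, if $h$ accepts all of $F$, then two members satisfy the same term.

**Theorem 12.** *Let $m\ge3$, $e\ge5$ and $n\ge m+e$. Suppose that an algorithm revises, in the general model, all monotone DNF formulas with at most $m$ terms, using DNF hypotheses with at most $m$ terms. Then on some initial formula and some monotone target at distance at most $e$, it makes*
$$\Omega\big(m^2+me+e\log(n/e)\big)$$
*queries.*

**Proof:** It suffices to prove the bound for each of the three summands.

*The bound $\binom m2$.* Let $X=\{x_1,\dots,x_m\}$, and let $\varphi$ consist of all $(m-1)$-subsets of $X$. Fix an $(m-2)$-subset $S_0$ and a further variable $y$, and put $\theta=\varphi\vee(S_0\cup\{y\})$. For each $(m-2)$-subset $S$ of $X$, consider the target $\theta\vee S$.

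Two terms of $\varphi$ contain $S$. One edit turns the first into $S$, which makes the second redundant. At most four edits turn the second into $S_0\cup\{y\}$. So each of these targets is at distance at most 5.

Apply Observation 11 to the characteristic vectors of the $m+1$ terms of $\theta$. The formula $\theta$ accepts them and rejects their pairwise meets. Hence no permitted hypothesis is equivalent to $\theta$, and an adversary can answer every query as if $\theta$ were the target without ever saying "Yes".

The function $\theta\vee S$ differs from $\theta$ only on instances whose true variables in $X$ are exactly $S$. So each answer excludes at most one $S$. After $\binom m2-1$ queries, some target is still consistent with all answers.

*The bound $e(m-1)/2$.* Use variables $x_1,\dots,x_m,y_1,\dots,y_e$, and let $t_i$ contain all of them except $x_i$. For a map $\gamma:\{1,\dots,e\}\to\{1,\dots,m\}$, the target $\psi_\gamma$ is obtained by deleting $y_j$ from $t_{\gamma(j)}$ for every $j$.

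Describe an instance by the pair $(I,J)$, where $I$ indexes the $x$-variables equal to 0 and $J$ indexes the $y$-variables equal to 0. It is positive exactly when $I\subseteq\{i\}$ and $\gamma(J)\subseteq\{i\}$ for some $i$.

The adversary records constraints of the forms $\gamma(j)\ne i$ and $\gamma(j)\ne\gamma(j')$. An index $j$ is *open* until $m-1$ constraints mention it. At that moment the adversary fixes $\gamma(j)$ to a value that violates no constraint involving a constant or an already fixed index. Such a value exists, since at most $m-1$ values are forbidden. Every new constraint will mention an open index. So at any time the same greedy rule extends the fixed values to a map satisfying all constraints.

A membership query $(I,J)$ is answered by the first applicable rule below.

* If $|I|\ge2$, answer 0.
* If $J$ has no open index, answer according to the fixed values.
* If $I=\emptyset$ and $|J|=1$, answer 1.
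* Otherwise choose an open $j\in J$ and answer 0. If $I=\{i\}$, record $\gamma(j)\ne i$. If $I=\emptyset$, record $\gamma(j)\ne\gamma(j')$ for some other $j'\in J$.

For an equivalence query $h$, choose an open $j$. The $m+1$ instances $(\{1\},\emptyset),\dots,(\{m\},\emptyset),(\emptyset,\{j\})$ are positive for every $\gamma$. If $h$ rejects one, return it. Otherwise, by Observation 11, $h$ accepts an instance $(\{i,i'\},\emptyset)$ with $i\neq i'$, or an instance $(\{i\},\{j\})$. Process this instance as a membership query, which declares it negative, and return it.

Each query adds at most one constraint, and a constraint mentions at most two indices. So an open index exists until $e(m-1)/2$ queries have been answered.

*The bound $e\log(n/e)$.* We may assume $n-1\ge2e$, since otherwise this summand is $O(e)$. Maass and Turán (1992) proved that learning a class of VC dimension $V$ requires $\Omega(V)$ membership and equivalence queries, even with arbitrary hypotheses. We combine this with the shattering construction of Littlestone (1988).

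Let $\varphi$ be a single variable. Among the other variables choose $e$ disjoint blocks of size $2^b$, where $b=\lfloor\log((n-1)/e)\rfloor$. Index each block by $\{0,1\}^b$. A target adds one variable from each block to the single term.

For each block and each $k\le b$, take the instance whose zeros are the variables of that block with $k$th index bit 0. Its label is the $k$th index bit of the variable chosen from the block. These $eb$ instances are therefore shattered, and $eb=\Omega(e\log(n/e))$. □

Finally, we show that the middle term of Theorem 10 is necessary.

**Theorem 13.** *Let $e\ge18$, $d\ge2$ and $m=e^d$. There is a monotone $m$-term DNF on $de+1$ variables for which every revision algorithm using DNF hypotheses with at most $m+de/2$ terms needs at least*
$$\frac{de^2}{72}=\frac{e^2\log m}{72\log e}$$
*queries on some target obtained by deleting $e$ literals.*

**Proof:** Arrange $de$ variables, called *cells*, in $d$ rows of length $e$, and let $y$ be one more variable. A *transversal* is a set with exactly one cell in each row. For each transversal $w$, the initial formula has the term consisting of $y$ and all cells outside $w$.

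A target is specified by a partition of the cells into $e$ transversals, its *classes*. It is obtained by deleting $y$ from the corresponding $e$ terms. Write an instance as $(b,S)$, where $b$ is the value of $y$ and $S$ is the set of cells equal to 0. Then $(1,S)$ is positive exactly when $S$ has at most one cell in each row. The instance $(0,S)$ is positive exactly when $S$ is contained in a class.

Suppose that an algorithm always finishes within $Q$ queries. We answer its queries by asking *questions* of the form "are these two cells in the same class?" The pairs answered "yes" are the edges of a graph on the cells. We ask only about cells in different components, so the graph is a forest. The simulation stops as soon as it has $P=\lceil de/4\rceil$ edges.

A membership query $(1,S)$ needs no question. For $(0,S)$, ask about cells of $S$ in different components until a question is answered "no" or $S$ lies within one component. In the first case answer 0, and in the second answer 1.

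Consider an equivalence query $h$. There are fewer than $de/4$ edges, so more than $de/2$ cells are isolated. Take the instances $(1,w)$ for all transversals $w$ and $(0,\{u\})$ for all isolated cells $u$. They are positive for every target, and there are more than $m+de/2$ of them. If $h$ rejects one, return it.

Otherwise $h$ accepts the meet of two of them, by Observation 11. A meet $(1,w\cup w')$ is negative for every target and can be returned. Any other meet is $(0,S)$, where $S$ contains an isolated cell $u$ and another cell $u'$. Ask about $u$ and $u'$. On "no", return $(0,S)$ as a negative counterexample. On "yes", process $h$ again.

The simulation gives only valid answers and never accepts a hypothesis. Each query uses at most one "no". So for every target it reaches $P$ edges after at most $Q$ answers "no". There are at most $\binom{Q+P}{P}$ such sequences of answers, and each determines its forest.

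Fix a forest with $P$ edges. We claim that the fraction of partitions in which every component lies within a class is at most $(3/e)^P$. Generate a uniform partition by labeling each row with an independent uniform permutation of $\{1,\dots,e\}$. We may assume that each component has at most one cell per row, since otherwise the fraction is 0. Let $a_k$ be the number of cells in row $k$ whose component meets an earlier row. Then $\sum_ka_k=P$. Given the earlier rows, the required labels of these $a_k$ cells are prescribed. They occur with probability at most
$$\frac{(e-a_k)!}{e!}\le(e!)^{-a_k/e}\le(3/e)^{a_k}.$$
Multiplying over the rows proves the claim.

Every partition is compatible with the forest that it produces. Therefore
$$1\le\binom{Q+P}{P}\Big(\frac3e\Big)^P\le\Big(\frac{9(Q+P)}{Pe}\Big)^P,$$
and $Q\ge P(e/9-1)\ge de^2/72$. □

The third bound in the proof of Theorem 12 holds for arbitrary hypotheses. Together with Theorem 13, it shows that Theorem 10 is optimal for formulas with at most $m=e^d$ terms, in the range stated in Section 1.2.

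## 5. Open problems

When $e$ is close to $n$, a gap remains between $e\log n$ in the upper bounds and $e\log(n/e)$ in the lower bounds. Our lower bounds are also stated only for deterministic algorithms.

Theorem 13 concerns hypotheses with few additional terms. With arbitrary hypotheses and unlimited time, halving needs only $O(e\log(mn))$ queries. We do not know whether this can be achieved in polynomial time, or with DNF hypotheses of polynomial size. For monotone $k$-DNF with deletions only, the bound $O(ke\log n)$ of Goldsmith, Sloan, and Turán is already linear in $e$, and our results do not replace it.

Finally, our analysis relies on each variable having a single orientation, which has to be corrected at most once. It would be interesting to know whether bounds like those of Theorem 10 hold when the edits may make the formula non-unate.
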